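\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\FT}{\mathsf{F}}
\newcommand{\EX}{\mathsf{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{The Lin-Chung-Han FFT below $N\log N$, and Faster Decoding of GRS and Alternant Codes on Dense Supports in Characteristic Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the $N$-point Lin-Chung-Han additive Fourier transform and its inverse, on any affine $GF(2)$-subspace of any field of characteristic two, can be computed with $O(N\log^{1-\delta}N)$ field operations, where $\delta=1/16000$. The main step reduces the transform to $O((\log\log N)^2)$ layers of Kronecker powers of a single $2\times2$ matrix. These layers are then accelerated by adapting a recent construction for the complex Fourier transform. As a consequence, consider a generalized Reed-Solomon (GRS) code of redundancy $r$ over $GF(2^m)$ whose locators lie in an affine subspace of size $N$. This code and its alternant subcodes can be decoded from $\lfloor r/2\rfloor$ errors with $O(N\log^{1-\delta}r+r\log^{2-\delta}r)$ operations. Separable binary Goppa codes of length $n>2^{m-1}$ and degree at most $n/m$ can be decoded with $o(n\log n)$ operations. Precomputation and index manipulation are not counted, and the improvements are purely asymptotic.
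\end{abstract}

\begin{IEEEkeywords}
additive fast Fourier transform, generalized Reed-Solomon codes, alternant codes, Goppa codes, decoding complexity, Kronecker product
\end{IEEEkeywords}

\section{Introduction}

Generalized Reed-Solomon (GRS) codes and their subfield subcodes are the standard algebraic codes of storage, communication and code-based cryptography. The cost of decoding them has been studied for fifty years. Justesen \cite{Justesen} and Sarwate \cite{Sarwate} obtained bounds of order $n\log^2n$ for Reed-Solomon and Goppa codes of length $n$, given fast Fourier transforms (FFTs). In characteristic two the natural transforms are additive, meaning that they evaluate a polynomial on a subspace \cite{Cantor,GM}. Lin, Chung and Han \cite{LCH} found a polynomial basis in which this takes $O(N\log N)$ operations on any subspace of size $N$. Their transform, the LCH-FFT, underlies the decoders of \cite{LAH,TH}. Tang, Han, Pei and Chen \cite{THPC} extended these decoders to GRS and alternant codes over $GF(2^m)$ with $n>2^{m-1}$. For redundancy $r=n-k$ their bound is
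\begin{equation}\label{eq:old}
O(n\log r+r\log^2r).
\end{equation}
They ask whether it can be improved for irreducible Goppa codes. Both terms of \eqref{eq:old} count FFTs, and for Goppa codes of constant rate the two terms have the same order. This leads us to ask whether the LCH-FFT itself needs $N\log N$ operations.

For the complex Fourier transform the answer is now known to be negative. OpenAI \cite{OA1} obtained $O(N(\log N)^{1-10^{-13}})$ operations, using a finite network from \cite{OA2}. Later refinements brought the exponent below $0.997$ \cite{YL}. These algorithms accelerate Kronecker products, and they reach the cyclic Fourier transform through Good's factorization \cite{Good} for coprime lengths. That route is not available for the LCH-FFT. Its length is a power of two, and the constant in each butterfly depends on the index bits produced by earlier stages. Its stages therefore do not form a Kronecker product.

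In this paper we find an additive substitute for Good's factorization. We expand a polynomial in products of the coordinate functions of a large subspace. On each coset of that subspace, evaluation of these products is a Kronecker product. Interpolation in this form can give a polynomial of slightly too high a degree, but the excess can be removed at negligible cost. Our results are as follows. Throughout, $\delta=1/16000$, and only field operations performed after precomputation are counted.
\begin{enumerate}
\item In characteristic two, the $N$-point LCH-FFT and its inverse reduce to $O((\log\log N)^2)$ layers of Kronecker powers of $Z=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ and $O(N)$ further operations (Theorem~\ref{thm:reduction}).
\item Both transforms can be computed with $O(N\log^{1-\delta}N)$ operations (Theorem~\ref{thm:fft}).
\item Suppose that the locators of a GRS or alternant code lie in an affine subspace of $GF(2^m)$ of size $N$. Then $\lfloor r/2\rfloor$ errors can be corrected with $O(N\log^{1-\delta}r+r\log^{2-\delta}r)$ operations. The GRS code can be encoded systematically with $O(N\log^{1-\delta}r)$ operations (Theorem~\ref{thm:dec}). For dense supports, that is, for $N=O(n)$, this improves both terms of \eqref{eq:old}.
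\item A separable binary Goppa code of degree $t$ with $n>2^{m-1}$ and $mt\le n$ can be decoded from $t$ errors with $O(n\log^{1-\delta}(2t))$ operations (Corollary~\ref{cor:goppa}).
\end{enumerate}
To our knowledge, no $o(N\log N)$ algorithm for the LCH-FFT has been published. The main new ingredient is the reduction in item 1. The acceleration of Kronecker powers needed for item 2 follows the design of \cite{OA1,OA2}, and we prove the version we need in full. The hidden constants are very large, and no gain at practical lengths is claimed.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:red} proves the reduction, and Section~\ref{sec:kron} treats Kronecker powers. Section~\ref{sec:dec} gives the decoder, Section~\ref{sec:goppa} applies it to Goppa codes, and Section~\ref{sec:con} lists open questions.

\section{Preliminary}\label{sec:pre}

Let $\F$ be a field of characteristic two. Subspaces of $\F$ are $GF(2)$-subspaces, and logarithms are binary. As in \cite{THPC}, we count field operations. Constants that depend only on the transform or the code are precomputed, and copying or permuting symbols is free. All implied constants are absolute.

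We use one classical fact \cite[Chs.~8--10]{GG}. Over any field, division with remainder in degree at most $d$, evaluation of a polynomial of degree less than $d$ at $d$ points, and interpolation at $d$ points each take $O(d\log^3d)$ operations.

\subsection{Generalized Reed-Solomon Codes and Alternant Codes}

Take distinct locators $\alpha_0,\dots,\alpha_{n-1}$ and nonzero multipliers $y_0,\dots,y_{n-1}$ in $GF(2^m)$. The GRS code of redundancy $r=n-k$ consists of the vectors $\mathbf c$ such that
\begin{equation}\label{eq:code}
\sum_{i=0}^{n-1}c_iy_i\,p(\alpha_i)=0\qquad\text{for every polynomial $p$ with }\deg p<r.
\end{equation}
Its minimum distance is $r+1$. An alternant code is the set of codewords with all entries in a given subfield, so a decoder for the GRS code also decodes it. Adding one constant to all locators does not change the code.

\subsection{The LCH-FFT}

Let $\bv=(v_0,\dots,v_{\tau-1})$ be linearly independent over $GF(2)$, and let $V_i$ be the span of $v_0,\dots,v_{i-1}$. For $0\le j<2^\tau$ with binary digits $j_i$, put
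\[
\omega_j=\sum_ij_iv_i,\qquad s_i(x)=\prod_{v\in V_i}(x-v),\qquad
\bar X_j(x)=\prod_i\Big(\frac{s_i(x)}{s_i(v_i)}\Big)^{j_i}.
\]
The polynomial $s_i$ is additive, and its derivative $s_i'$ is a nonzero constant. Also $\deg\bar X_j=j$. A superscript $\bw$ will denote the same objects for another independent sequence $\bw$.

The LCH-FFT with shift $\beta\in\F$ is the matrix
\[
\FT(\bv,\beta)=\big(\bar X_j(\omega_l+\beta)\big)_{0\le l,j<2^\tau}.
\]
It takes the coordinates of a polynomial in the basis $(\bar X_j)$ to its values on $\beta+V_\tau$. The algorithm of \cite{LCH}, reproduced as Algorithm~1 of \cite{THPC}, factors it into $\tau$ stages. Up to permutations, each stage is a direct sum of butterflies
\begin{equation}\label{eq:B}
B(y)=\begin{pmatrix}1&y\\1&y+1\end{pmatrix}=Z\begin{pmatrix}1&y\\0&1\end{pmatrix},
\qquad Z=\begin{pmatrix}1&0\\1&1\end{pmatrix}.
\end{equation}

The \emph{coset extension} is $\EX(\bv,\beta)=\FT(\bv,\beta)\FT(\bv,0)^{-1}$. For $\deg f<2^\tau$, it takes the values of $f(x)$ on $V_\tau$ to the values of $f(x+\beta)$ on $V_\tau$. In particular, it is its own inverse.

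\section{Reduction of the LCH-FFT to Kronecker Powers}\label{sec:red}

We first factor the coset extension. We then express the whole transform through coset extensions that act on disjoint groups of index bits.

A monomial matrix is a permutation matrix times an invertible diagonal matrix. A \emph{layer} is a matrix $M_1\big(\bigoplus_lZ^{\otimes j_l}\big)M_2$, where $M_1,M_2$ are monomial and $j_l\ge0$. Direct sums and Kronecker products of layers are layers. So are inverses of layers, since $Z^{-1}=Z$. Both factors in \eqref{eq:B} are layers. Hence any direct sum of Kronecker products of butterflies is a product of two layers, and $\FT(\bv,\beta)$ is a product of $2\tau$ layers.

A matrix of order $N$ has \emph{type} $(h,\varepsilon)$ if it can be written as
\[
C_0L_1C_1\cdots L_hC_h,
\]
where the $L_i$ are layers and the square matrices $C_i$ can be applied with at most $\varepsilon N$ operations in total. A coordinate that $C_i$ leaves unchanged costs nothing, so $\varepsilon$ can be far below one.

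\begin{lemma}\label{lem:type}
Let $A$ and $A'$ have types $(h,\varepsilon)$ and $(h',\varepsilon')$. Then
\begin{enumerate}
\item $AA'$, when defined, has type $(h+h',\varepsilon+\varepsilon')$;
\item $A\oplus A'$ has type $(\max(h,h'),\max(\varepsilon,\varepsilon'))$;
\item $A\otimes A'$ has type $(\max(h,h'),\varepsilon+\varepsilon')$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The first claim is immediate. For the others, insert identity matrices until $h=h'$, and combine corresponding factors. Let the orders be $N$ and $N'$. The matrices $C_i\oplus C_i'$ cost at most $\varepsilon N+\varepsilon'N'$ in total. The matrix $C_i\otimes C_i'$ is applied by using $C_i$ a total of $N'$ times and $C_i'$ a total of $N$ times. Summed over $i$, this costs at most $(\varepsilon+\varepsilon')NN'$.
\end{IEEEproof}

Fix $\mu\ge1$, and write $M=2^\mu$ and $s=s_\mu$. For $i<\mu$, let $Y_i$ be the subspace polynomial of the span of $\{v_j:j<\mu,\ j\ne i\}$, scaled so that $Y_i(v_i)=1$. Then $Y_i$ is additive, has degree $M/2$, and vanishes at $v_j$ for all other $j<\mu$. For $I\subseteq\{0,\dots,\mu-1\}$ put $Y_I=\prod_{i\in I}Y_i$, so that $\deg Y_I\le\mu M/2$.

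For $c\in\F$ and $l<M$ we have $Y_i(c+\omega_l)=Y_i(c)+l_i$. Therefore, with a suitable order of indices,
\begin{equation}\label{eq:K}
K(c):=\big(Y_I(c+\omega_l)\big)_{l,I}=\bigotimes_{i<\mu}B\big(Y_i(c)\big).
\end{equation}

\begin{lemma}\label{lem:expand}
Every $p\in\F[x]$ can be written as $p=\sum_Ip_I(s(x))\,Y_I(x)$, where the $p_I$ are polynomials with $\deg p_I\le(\deg p)/M+\mu/2$.
\end{lemma}
\begin{IEEEproof}
Put $\Delta_ip(x)=p(x+v_i)+p(x)$. Then
\[
p=(p+Y_i\Delta_ip)+Y_i\cdot\Delta_ip .
\]
Since $Y_i(x+v_i)=Y_i(x)+1$, both $p+Y_i\Delta_ip$ and $\Delta_ip$ are invariant under translation by $v_i$. If $p$ is invariant under translation by another $v_j$ with $j<\mu$, then so are these two polynomials. Their degrees are at most $\deg p+M/2$.

Apply this splitting for $i=0,\dots,\mu-1$ in turn to all the coefficients obtained so far. We get $p=\sum_IP_IY_I$, where each $P_I$ is invariant under $V_\mu$ and has degree at most $\deg p+\mu M/2$. Expand $P_I=\sum_e\rho_e(x)s(x)^e$ with $\deg\rho_e<M$. This expansion is unique and $s$ is invariant, so each $\rho_e$ is invariant. It takes the same value at $M$ points and is therefore constant. Thus $P_I$ is a polynomial in $s$ of the stated degree.
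\end{IEEEproof}

The next lemma is the central step.

\begin{lemma}\label{lem:ext}
Let $\tau\ge2$, and let $\bv$ have length $a\le\tau$. For every $\beta\in\F$, the matrix $\EX(\bv,\beta)$ has type $(O(\log\tau),O(1/\tau))$.
\end{lemma}
\begin{IEEEproof}
Put $\nu=\lceil5\log\tau\rceil$ and $J=2^\nu$. If $a\le\nu$, then $\FT(\bv,\beta)\FT(\bv,0)^{-1}$ is a product of at most $4\nu$ layers, and we are done.

Otherwise let $\mu=a-\nu$, and use $M$, $s$ and $Y_I$ as above. Note that $J\ge\tau^5\ge2\mu$. The sequence $\bw=(s(v_\mu),\dots,s(v_{a-1}))$ is independent, since the kernel of $s$ is $V_\mu$. Put $\sigma=s^{\bw}_\nu$. Then $s_a=\sigma\circ s$, because both sides are monic of degree $JM$ and vanish on $V_a$. The elements $c_l=\omega_{lM}$, $0\le l<J$, represent the cosets of $V_\mu$ in $V_a$, and $s(c_l)=\omega^{\bw}_l$.

\emph{Evaluation.} Consider families $(g_I)$ of polynomials of degree less than $J$, each given by its coordinates in the basis $(\bar X^{\bw}_j)$. Let $P_\gamma$ map such a family to the values on $\gamma+V_a$ of
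\[
g(x)=\sum_Ig_I(s(x))\,Y_I(x).
\]
On the coset $\gamma+c_l+V_\mu$, the polynomial $s$ has the constant value $s(\gamma)+\omega^{\bw}_l$. Hence
\[
P_\gamma=\Big(\bigoplus_{l<J}K(\gamma+c_l)\Big)\big(\FT(\bw,s(\gamma))\otimes\Id_M\big).
\]
By \eqref{eq:K}, this is a product of $2\nu+2$ layers. In particular it is invertible.

\emph{Correction of the degree.} Let $\deg f<JM$, and apply $P_0^{-1}$ to the values of $f$ on $V_a$. The resulting polynomial $g$ agrees with $f$ on $V_a$, and $\deg g\le(J-1)M+\mu M/2$. So
\[
g=f+s_a\,p,\qquad\deg p<\mu M/2,
\]
where $p$ is the quotient of $g$ by $s_a$. By Lemma~\ref{lem:expand}, $p=\sum_Ip_I(s)Y_I$ with $\deg p_I<\mu$. These $p_I$ are unique because $P_0$ is invertible, and they depend linearly on $(g_I)$.

On $\beta+V_a$ the polynomial $s_a$ has the constant value $s_a(\beta)$, so $f=g+s_a(\beta)p$ there. It follows that
\begin{equation}\label{eq:factor}
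\EX(\bv,\beta)=P_\beta\,C\,P_0^{-1},\qquad C:(g_I)\longmapsto\big(g_I+s_a(\beta)p_I\big).
\end{equation}
It remains to apply $C$ with $O(JM/\tau)$ operations.

\emph{Cost of the correction.} Let $\tilde g_I(z)$ be the quotient of $z^\mu g_I(z)$ by $\sigma(z)$. It has degree less than $\mu$, and it is zero when $\deg g_I<J-\mu$. Since $\deg\bar X^{\bw}_j=j$, it is a linear function of the last $\mu$ coordinates of $g_I$ alone. Put $\tilde g=\sum_I\tilde g_I(s)Y_I$, so that $\deg\tilde g<2\mu M$. We have
\[
\frac{g}{s_a}-\frac{\tilde g}{s^\mu}
=\sum_I\frac{s^\mu g_I(s)-\sigma(s)\tilde g_I(s)}{\sigma(s)}\cdot\frac{Y_I}{s^\mu}.
\]
Both fractions in each summand have negative degree in $x$. Therefore $p$ is also the quotient of $\tilde g$ by $s^\mu$. This allows us to find the $p_I$ while working on only the $2\mu$ cosets $c_l+V_\mu$ with $l<2\mu$.
\begin{enumerate}
\item For each $I$, compute the $2\mu$ values $\tilde g_I(s(c_l))$ from the last $\mu$ coordinates of $g_I$ by a fixed matrix.
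\item Apply each $K(c_l)$, one tensor factor at a time. This gives the values of $\tilde g$ at $2\mu M$ points.
\item Interpolate $\tilde g$, divide it by $s^\mu$, and evaluate the quotient $p$ at the same points.
\item Apply each $K(c_l)^{-1}$ to obtain the values $p_I(s(c_l))$.
\item For each $I$, use a fixed matrix to obtain the first $\mu$ coordinates of $s_a(\beta)p_I$, and add them to those of $g_I$. All other coordinates of $p_I$ vanish.
\end{enumerate}
Step 3 costs $O(\mu M\log^3(2\mu M))=O(\mu^4M)$ by classical algorithms. The other steps cost $O(\mu^2M)$. Since $\mu\le\tau$ and $J\ge\tau^5$, the total is $O(JM/\tau)$. Now \eqref{eq:factor} proves the lemma.
\end{IEEEproof}

The following identity moves the twiddle factors out from between the two halves of the transform. A factorization in the same spirit was used for the complex Fourier transform in \cite{EMT}.

\begin{lemma}\label{lem:split}
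Let $\bv$ have length $b$, and let $0<a<b$. Put $\bv'=(v_0,\dots,v_{a-1})$ and $\bw=(s_a(v_a),\dots,s_a(v_{b-1}))$. Then
\begin{equation}\label{eq:split}
\FT(\bv,0)=\Big(\bigoplus_{l<2^{b-a}}\EX(\bv',\omega_{2^al})\Big)\big(\FT(\bw,0)\otimes\FT(\bv',0)\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $i\ge a$ we have $s_i=s^{\bw}_{i-a}\circ s_a$, by comparing degrees and roots. Hence
\[
\bar X_{j'+2^aj}(x)=\bar X_{j'}(x)\,\bar X^{\bw}_j(s_a(x))\qquad(j'<2^a).
\]
On the coset $\omega_{2^al}+V_a$, the polynomial $s_a$ equals $\omega^{\bw}_l$. Thus
\[
\FT(\bv,0)=\Big(\bigoplus_l\FT(\bv',\omega_{2^al})\Big)\big(\FT(\bw,0)\otimes\Id_{2^a}\big).
\]
Substituting $\FT(\bv',\gamma)=\EX(\bv',\gamma)\FT(\bv',0)$ gives \eqref{eq:split}.
\end{IEEEproof}

\begin{theorem}\label{thm:reduction}
Let $\F$ have characteristic two, let $\bv$ be an independent sequence of length $\tau\ge2$, and let $\beta\in\F$. Then $\FT(\bv,\beta)$ and its inverse have type $(O(\log^2\tau),O(1))$.

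Consequently, suppose that $Z^{\otimes j}$ can be applied with $2^j\kappa(j)$ operations for all $j$, where $\kappa\ge1$ is nondecreasing. Then both transforms can be applied with $O(2^\tau\kappa(\tau)\log^2\tau)$ operations.
\end{theorem}
\begin{IEEEproof}
Apply \eqref{eq:split} recursively with $a=\lfloor b/2\rfloor$. The recursion ends at sequences of length one, where the transform is $Z$. The recursion tree has depth $\lceil\log\tau\rceil$ and $\tau-1$ internal nodes.

At each internal node, use Lemma~\ref{lem:ext} with the original value of $\tau$. The direct sum in \eqref{eq:split} then has type $(O(\log\tau),O(1/\tau))$. By Lemma~\ref{lem:type}, the numbers of layers add only along a path of the tree, while the second parameters add over all nodes. So $\FT(\bv,0)$ has type $(O(\log^2\tau),O(1))$.

Coset extensions are involutions, so inverting \eqref{eq:split} gives the same recursion for $\FT(\bv,0)^{-1}$. A shift requires one more coset extension, since $\FT(\bv,\beta)=\EX(\bv,\beta)\FT(\bv,0)$. Finally, a layer of order $2^\tau$ costs at most $2^\tau(\kappa(\tau)+2)$ operations.
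\end{IEEEproof}

\section{Kronecker Powers in Characteristic Two}\label{sec:kron}

This section shows that $\kappa(j)=O((j+1)^\theta)$ is admissible, where $\theta=1-1/15000$. The plan is that of \cite{OA1,OA2}. Two banks of arrays are exchanged by three shears. Each shear is split into a part of low rank and a part carried by other arrays that are being transformed anyway. Here the scalars have characteristic two, the addresses are ternary, and the configuration comes from the lattice $E_8$. The use of ranks that depend on the characteristic goes back to \cite{Haemers,Alon}.

We work over $GF(16)$. Let $\zeta$ have order three, and put $\Phi=(\zeta^{ab})_{a,b\in GF(3)}$. Then $\Phi^{-1}=(\zeta^{-ab})$, and $\Phi^2$ is the permutation $a\mapsto-a$.

The lattice $E_8$ is unimodular of rank $8$. Its roots $\pm a_1,\dots,\pm a_{120}$ satisfy $\langle a_i,a_i\rangle=2$, and $\langle a_i,a_j\rangle\in\{0,\pm1\}$ for $i\ne j$. Each $a_i$ is orthogonal to exactly $63$ of the $a_j$ \cite[Ch.~4]{CS}. Write $i\sim j$ when $\langle a_i,a_j\rangle=0$, so that there are $7560$ ordered pairs with $i\sim j$. Define the binary matrix
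\[
H_{ji}=1+\langle a_j,a_i\rangle\bmod2.
\]
Its rank is at most $9$, and $H_{ji}=1$ exactly when $i=j$ or $i\sim j$.

Consider arrays whose addresses consist of blocks of $f$ ternary digits, possibly together with further digits. Put $\Psi=\Phi^{\otimes f}$. A \emph{call of size $a$} applies $\Phi^{\otimes af}$ along $af$ digits of one array, with arbitrary permutations of the entries before and after. A pointwise operation adds two arrays or scales one.

\begin{lemma}\label{lem:stage}
Take arbitrary arrays $x_i,y_i$ for $1\le i\le120$ and $z_{ji}$ for $i\sim j$, all of the same size, with eight chosen blocks in each. Consider the following map:
\begin{enumerate}
\item replace $y_i$ by $y_i+\Psi x_i$, where $\Psi$ acts on the first chosen block;
\item apply $\Psi$ to each of the other seven chosen blocks of $x_i$ and of $y_i$;
\item apply $\Psi$ to all eight chosen blocks of $z_{ji}$.
\end{enumerate}
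It can be computed with $O(1)$ pointwise operations and permutations, together with $15120$, $7560$, $240$ and $9$ calls of sizes $1$, $6$, $7$ and $8$, respectively.
\end{lemma}
\begin{IEEEproof}
Digits outside the chosen blocks only index independent copies, so we omit them. The space $Q=E_8/3E_8$ has dimension $8$ over $GF(3)$ and a nondegenerate form. We first treat arrays indexed by $Q^f$. For a nondegenerate subspace $P\subseteq Q$, define
\[
(\Phi_Px)(p+q)=\sum_{p'\in P^f}\zeta^{\langle p,p'\rangle}x(p'+q),\qquad p\in P^f,\ q\in(P^\perp)^f.
\]
Use a basis of $P$ on the input side and the dual basis on the output side. This shows that $\Phi_P$, and likewise $\Phi_P^{-1}$, is a call of size $\dim P$. For orthogonal nondegenerate subspaces we have $\Phi_{P+P'}=\Phi_P\Phi_{P'}=\Phi_{P'}\Phi_P$.

Let $\Omega=\Phi_Q$. Let $A_i$ and $B_i$ be the operators of the line through $a_i$ and of $a_i^\perp$. For $i\sim j$, let $C_{ji}$ be the operator of $\{a_i,a_j\}^\perp$. These subspaces are nondegenerate because $2\ne0$ in $GF(3)$. We have
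\[
\Omega=A_iB_i,\qquad B_j=C_{ji}A_i,\qquad B_i=A_jC_{ji}.
\]
Compute, in this order,
\begin{align*}
x_i'&=B_ix_i,\\
c_j&=\sum_iH_{ji}\,\Omega^{-1}x_i',\\
w_{ji}&=C_{ji}(A_iz_{ji}+x_i),\\
y_j'&=B_j\Big(y_j+c_j+\sum_{i\sim j}z_{ji}\Big)+\sum_{i\sim j}w_{ji},\\
z_{ji}'&=A_jw_{ji}+x_i'.
\end{align*}
Factor $H$ through dimension $9$. The second line then needs only nine applications of $\Omega^{-1}$, and the numbers of calls are as stated.

We have $c_j=A_j^{-1}x_j+\sum_{i\sim j}A_i^{-1}x_i$ and $w_{ji}=B_j(z_{ji}+A_i^{-1}x_i)$. In characteristic two this gives
\[
y_j'=B_j(y_j+A_j^{-1}x_j),\qquad z'_{ji}=\Omega z_{ji}+B_ix_i+B_ix_i=\Omega z_{ji}.
\]

It remains to identify the given addresses with $Q^f$. For $x_i$ and $y_i$, use $a_i$ for the first block. For the other seven blocks, use a basis of $a_i^\perp$ at the input and the dual basis at the output. Since $\zeta^{2ab}=\zeta^{-ab}$, the operator $A_i^{-1}$ becomes $\Psi$ on the first block, and $B_i$ becomes $\Psi^{\otimes7}$ on the rest. For $z_{ji}$, use any pair of dual bases of $Q$.
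\end{IEEEproof}

\begin{lemma}\label{lem:phi}
For $d\ge1$, the matrix $\Phi^{\otimes d}$ can be applied with $O(3^dd^\theta)$ additions and scalar multiplications in $GF(16)$.
\end{lemma}
\begin{IEEEproof}
We transform $W=240+7560=7800$ arrays at once. Let $t(d)$ be the least cost per entry of doing so. For large $d$, put $f=\lfloor d/24\rfloor$ and form $24$ blocks. The remaining digits, fewer than $24$, are transformed directly.

Apply Lemma~\ref{lem:stage} three times. On the arrays $z_{ji}$ use three disjoint sets of eight blocks, which transforms these arrays completely. On each pair $(x_i,y_i)$ use the same first block each time, together with three disjoint sets of seven other blocks. In the second application, exchange the roles of $x_i$ and $y_i$, and apply the permutation $\Psi^2$ to the first block of $y_i$ before and after. That application then adds $\Psi^3y_i=\Psi^{-1}y_i$ to $x_i$. On the first block, the three applications act by
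\[
(x,y)\mapsto(x,\,y+\Psi x)\mapsto(\Psi^{-1}y,\,y+\Psi x)\mapsto(\Psi^{-1}y,\,\Psi x).
\]
After a permutation this is $(\Psi x,\Psi y)$. The transforms on the other blocks are the same for both arrays and commute with these shears. Thus $22$ blocks of each $x_i$ and $y_i$ have been transformed, and one call of size $2$ finishes each of these arrays.

Altogether there are $45360$, $240$, $22680$, $720$ and $27$ calls of sizes $a=1,2,6,7,8$. Summing over all calls,
\[
\sum a=187176=24W-24,\qquad\sum a\ln(24/a)<341000.
\]
Put $\eta=1-\theta=1/15000$. For $1\le a\le24$ we have $(24/a)^\eta\le1+1.001\,\eta\ln(24/a)$. Therefore
\[
24\sum(a/24)^\theta=\sum a\,(24/a)^\eta<24W-24+23,
\]
and so $\gamma:=W^{-1}\sum(a/24)^\theta<1$.

A call of size $a$ consists of $3^{d-af}\ge3^{2d/3}$ independent transforms $\Phi^{\otimes af}$. Perform them recursively in groups of $W$, padding the last group with zero arrays. This gives
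\[
t(d)\le O(1)+\big(1+W3^{-2d/3}\big)\,W^{-1}\sum t(af).
\]
Fix $\gamma'$ with $\gamma<\gamma'<1$. Suppose that $t(d')\le D\,d'^\theta$ for all $1\le d'<d$, and that $d$ exceeds a suitable absolute constant. Then $t(d)\le O(1)+\gamma'Dd^\theta$. For a large enough constant $D$, induction gives $t(d)\le Dd^\theta$ for all $d$. A single array is handled by adding $W-1$ zero arrays.
\end{IEEEproof}

\begin{lemma}\label{lem:Z}
For $j\ge1$, the matrix $Z^{\otimes j}$ can be applied with $O(2^jj^\theta)$ additions in any field of characteristic two.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal G\subseteq GL_6(GF(16))$ be the finite group generated by the monomial matrices and $\Phi\oplus\Phi$. We first show that $Z\otimes\Id_3\in\mathcal G$.

Let $e_0,e_1,e_2$ be the standard basis, and let $D=\operatorname{diag}(g,1,1)$ with $g\in GF(16)\setminus GF(4)$. In the basis $(e_1+e_2,\,e_0,\,e_1)$, the maps $\Phi$ and $D\Phi D^{-1}$ have the matrices
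\[
\begin{pmatrix}1&1&\zeta^2\\0&1&1\\0&0&1\end{pmatrix},\qquad
\begin{pmatrix}1&g^{-1}&\zeta^2\\0&1&g\\0&0&1\end{pmatrix}.
\]
Their commutator differs from the identity only in the upper right entry, which is $\xi=g+g^{-1}$. In the standard basis, this commutator is $(1)\oplus\left(\begin{smallmatrix}1+\xi&\xi\\\xi&1+\xi\end{smallmatrix}\right)$. Here $\xi$ takes six values, none equal to $0$ or $1$.

Form the same commutator from $\Phi\oplus\Phi$ and $D\oplus\Id_3$, and rescale. We find that $\mathcal G$ contains $\left(\begin{smallmatrix}1&b\\b&1\end{smallmatrix}\right)\oplus\Id_4$ for six values $b=\xi/(1+\xi)\notin\{0,1\}$. For two distinct such values $b$ and $c$,
\[
\begin{pmatrix}1&b\\b&1\end{pmatrix}\begin{pmatrix}b&0\\0&c\end{pmatrix}\begin{pmatrix}1&c\\c&1\end{pmatrix}
=\begin{pmatrix}b(1+c^2)&0\\b^2+c^2&c(1+b^2)\end{pmatrix}.
\]
Exactly one entry on the right vanishes, so diagonal scalings turn this matrix into $Z$. Hence $Z\oplus\Id_4\in\mathcal G$. The matrix $Z\otimes\Id_3$ is a product of three of its conjugates by permutations.

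Write $Z\otimes\Id_3$ as a fixed product of generators, and take $d$-th Kronecker powers. A monomial factor stays monomial. The factor $\Phi\oplus\Phi$ becomes $2^d$ copies of $\Phi^{\otimes d}$. By Lemma~\ref{lem:phi}, $3^d$ copies of $Z^{\otimes d}$ can be applied with $O(6^dd^\theta)$ operations.

Now divide the $j$ factors of $Z^{\otimes j}$ into three groups, each of some size $d\le\lceil j/3\rceil$. A group requires $2^{j-d}$ copies of $Z^{\otimes d}$. For large $j$ we have $2^{j-d}\ge3^d$, so padding to a multiple of $3^d$ at most doubles the number of copies. The total cost is $O(2^jj^\theta)$.

Finally, expand all values in a $GF(2)$-basis of $GF(16)$ that contains $1$. Every addition or scalar multiplication becomes $O(1)$ binary additions. We obtain a circuit of additions for the binary matrix $Z^{\otimes j}$. Such a circuit is valid over every field of characteristic two.
\end{IEEEproof}

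\begin{theorem}\label{thm:fft}
Over any field of characteristic two, for any independent sequence $\bv$ of length $\tau\ge1$ and any shift, the LCH-FFT of size $N=2^\tau$ and its inverse can be computed with $O(N\log^{1-\delta}N)$ field operations, given precomputed constants.
\end{theorem}
\begin{IEEEproof}
The case $\tau=1$ is trivial. Otherwise Theorem~\ref{thm:reduction} and Lemma~\ref{lem:Z} give $O(2^\tau\tau^\theta\log^2\tau)$ operations, and $\theta<1-\delta$.
\end{IEEEproof}

\section{The Decoding Algorithm}\label{sec:dec}

\begin{theorem}\label{thm:dec}
Consider a GRS code over $GF(2^m)$ of length $n$ and redundancy $2\le r<n$. Suppose that its locators lie in an affine subspace of size $N$. After precomputation depending only on the code, up to $\lfloor r/2\rfloor$ errors can be corrected with
\[
O\big(N\log^{1-\delta}r+r\log^{2-\delta}r\big)
\]
field operations. The same bound holds for its alternant subcodes. For any fixed choice of check positions, the GRS code can be encoded systematically with $O(N\log^{1-\delta}r)$ operations.
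\end{theorem}

The rest of this section is the proof. We follow the four steps of \cite{THPC}. We place the interpolation points outside the support, so that only transforms of power-of-two size are needed.

After a translation, the locators lie in a subspace $V_\tau$ with $2^\tau=N$. Choose $\beta\notin V_\tau$, and extend the basis by $v_\tau=\beta$. If $V_\tau$ is the whole field, work in its quadratic extension, which changes costs by a constant factor. Let $R=2^\mu$ be the least power of two with $R\ge r$, so that $R\le N$. Put
\[
\beta_j=\beta+\omega_j\quad(j<R),\qquad T(x)=\prod_{j<r}(x-\beta_j).
\]
The nonzero constants $y_iT(\alpha_i)$ are precomputed.

\subsection{Syndrome Computation}

Let $\mathbf u=\mathbf c+\mathbf e$ be the received vector. Its generalized syndrome \cite{AF,THPC} is
\[
S(x)=\sum_iu_iy_i\frac{T(x)-T(\alpha_i)}{x-\alpha_i}.
\]
Each coefficient of the fraction is a polynomial in $\alpha_i$ of degree less than $r$. By \eqref{eq:code}, $S$ therefore depends only on $\mathbf e$. For $j<r$ we obtain
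\begin{equation}\label{eq:syn}
S(\beta_j)=\sum_i\frac{u_iy_iT(\alpha_i)}{\beta_j-\alpha_i}=\sum_i\frac{e_iy_iT(\alpha_i)}{\beta_j-\alpha_i}.
\end{equation}

\begin{lemma}\label{lem:cauchy}
Let $c+V_\mu$ and $c'+V_\mu$ be distinct cosets, and let elements $w_\alpha$ be given for $\alpha\in c+V_\mu$. The sums $\sum_\alpha w_\alpha/(b-\alpha)$, for all $b\in c'+V_\mu$, can be computed with $O(R\log^{1-\delta}R)$ operations.
\end{lemma}
\begin{IEEEproof}
Let $f$ be the polynomial of degree less than $R$ with $f(\alpha)=w_\alpha$. Lagrange's formula gives
\[
f(b)=\frac{s_\mu(c+c')}{s_\mu'}\sum_\alpha\frac{w_\alpha}{b-\alpha}.
\]
The factor before the sum is a nonzero constant. The values $f(b)$ require one inverse and one forward transform, so Theorem~\ref{thm:fft} applies.
\end{IEEEproof}

Apply Lemma~\ref{lem:cauchy} to each of the $N/R$ cosets of $V_\mu$ in $V_\tau$, with weight zero at points that are not locators. Adding the results gives \eqref{eq:syn} with $O(N\log^{1-\delta}r)$ operations.

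\subsection{The Key Equation}

Let $\mathcal E$ be the set of error positions, with $|\mathcal E|\le\lfloor r/2\rfloor$. Define
\[
\lambda(x)=\prod_{i\in\mathcal E}(x-\alpha_i),\qquad
z(x)=\lambda(x)\sum_{i\in\mathcal E}\frac{e_iy_iT(\alpha_i)}{x-\alpha_i}.
\]
These polynomials are coprime, and $\deg z<\deg\lambda$. By \eqref{eq:syn},
\begin{equation}\label{eq:key}
\lambda(\beta_j)S(\beta_j)=z(\beta_j)\qquad(j<r).
\end{equation}
We solve this by the Welch-Berlekamp iteration \cite{WB} in divide-and-conquer form, as in \cite{BL,TH}. We include the argument to show how the cost depends on the FFT.

\begin{lemma}\label{lem:key}
From the values $S(\beta_j)$, the LCH coordinates of a nonzero scalar multiple of $(\lambda,z)$ can be computed with $O(r\log^{2-\delta}r)$ operations.
\end{lemma}
\begin{IEEEproof}
Give a pair of polynomials $(a,b)$ the weight $\max(2\deg a,\,2\deg b+1)$. Its $j$-th discrepancy is $a(\beta_j)S(\beta_j)+b(\beta_j)$. Let $\mathcal M_j$ be the module of pairs whose first $j$ discrepancies vanish.

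The pair $(\lambda,z)$ lies in $\mathcal M_r$ and has weight at most $r$. If $(a,b)\in\mathcal M_r$ also has weight at most $r$, then $az+b\lambda$ has degree less than $r$ and has $r$ roots. It is therefore zero, and coprimality makes $(a,b)$ a polynomial multiple of $(\lambda,z)$. So it suffices to find a nonzero element of $\mathcal M_r$ of least weight.

Start from the basis $(1,0),(0,1)$ of $\mathcal M_0$. Given a basis of $\mathcal M_j$, choose as pivot the lightest of its rows with nonzero $j$-th discrepancy. If there is no such row, change nothing. Otherwise, cancel the discrepancy of the other row by adding a scalar multiple of the pivot, and then multiply the pivot by $x-\beta_j$. The result is a basis of $\mathcal M_{j+1}$.

The weight of the pivot rises by two, and the other weight is unchanged. The two weights thus always have different parities, so leading terms cannot cancel in a combination of the rows. Hence the lighter row of the final basis has least weight in $\mathcal M_r$.

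Each step multiplies the basis by a $2\times2$ matrix of degree at most one. For $r\le j<R$, let this matrix be the identity. Consider an aligned block of $2^l$ steps, whose points form a coset of $V_l$. Given the current weights and the discrepancies on this block, we compute the product of its matrices recursively.
\begin{enumerate}
\item Solve the first half, obtaining a matrix of degree at most $2^{l-1}$.
\item Evaluate this matrix on the block by transforms of size $2^l$, and update the discrepancies in the second half.
\item Solve the second half.
\item Multiply the two matrices by transforms of size $2^{l+1}$.
\end{enumerate}
By Theorem~\ref{thm:fft}, the cost satisfies $C(l)\le2C(l-1)+O(2^ll^{1-\delta})$ with $C(0)=O(1)$. Hence $C(\mu)=O(R\mu^{2-\delta})$.
\end{IEEEproof}

\subsection{Chien Search}

Since $\deg\lambda<R$, the values of $\lambda$ on $V_\tau$ are given by $N/R$ transforms of size $R$. Their zeros identify $\mathcal E$. The cost is $O(N\log^{1-\delta}r)$.

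\subsection{Forney's Formula}

The definition of $z$ gives
\begin{equation}\label{eq:forney}
e_i=\frac{z(\alpha_i)}{y_iT(\alpha_i)\lambda'(\alpha_i)}\qquad(i\in\mathcal E).
\end{equation}
This expression does not change when $(\lambda,z)$ is multiplied by a scalar. By the product rule,
\[
\bar X_j'=\sum_{i:\,j_i=1}\frac{s_i'}{s_i(v_i)}\,\bar X_{j-2^i}.
\]
So the coordinates of $\lambda'$ cost $O(R\log R)$ operations, which is within the bound of Lemma~\ref{lem:key}. We evaluate $z$ and $\lambda'$ as in the Chien search. This proves the decoding bound of Theorem~\ref{thm:dec}. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[h]
\caption{Decoding with the accelerated LCH-FFT}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\mathbf u=\mathbf c+\mathbf e$, where $\mathbf e$ has weight at most $\lfloor r/2\rfloor$.
\ENSURE $\mathbf c$.
\STATE Obtain $S(\beta_0),\dots,S(\beta_{r-1})$ from \eqref{eq:syn} and Lemma~\ref{lem:cauchy}.
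\STATE Obtain $(\lambda,z)$, up to a scalar, by Lemma~\ref{lem:key}.
\STATE Evaluate $\lambda$, $\lambda'$ and $z$ on each coset of $V_\mu$ in $V_\tau$.
\STATE Use \eqref{eq:forney} where $\lambda(\alpha_i)=0$, and set $e_i=0$ elsewhere.
\RETURN $\mathbf u+\mathbf e$.
\end{algorithmic}
\end{algorithm}

\subsection{Systematic Encoding}

Now let $\mathcal E$ be a fixed set of $r$ check positions. Let $\mathbf u$ contain the message outside $\mathcal E$ and zeros on $\mathcal E$. Then $\mathbf u$ differs from the required codeword by a vector $\mathbf e$ supported in $\mathcal E$. Equations \eqref{eq:key} and \eqref{eq:forney} remain valid, and all the values of $\lambda$ and $\lambda'$ are precomputed.

The syndrome gives $z(\beta_j)$ for $j<r$ through \eqref{eq:key}. Since $\deg z<r$,
\[
\frac{z(\alpha_i)}{T(\alpha_i)}=\sum_{j<r}\frac{z(\beta_j)}{T'(\beta_j)}\cdot\frac1{\alpha_i-\beta_j}.
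\]
These sums take $N/R$ further applications of Lemma~\ref{lem:cauchy}. Then \eqref{eq:forney} gives the check symbols. The total cost is $O(N\log^{1-\delta}r)$, which completes the proof of Theorem~\ref{thm:dec}.

\section{Separable Goppa Codes}\label{sec:goppa}

Let $G\in GF(2^m)[x]$ be a squarefree polynomial of degree $t$, with $2\le2t<n$, that vanishes at no locator. The binary Goppa code of $G$ consists of the binary vectors with $\sum_ic_i/(x-\alpha_i)\equiv0\pmod G$. It equals the binary Goppa code of $G^2$. It is therefore the binary alternant code with $r=2t$ and $y_i=G(\alpha_i)^{-2}$ \cite[Ch.~12]{MS}.

\begin{corollary}\label{cor:goppa}
Suppose that $n>2^{m-1}$ and $mt\le n$. After precomputation, this code can be decoded from $t$ errors with $O(n\log^{1-\delta}(2t))$ operations in $GF(2^m)$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:dec} with $N=2^m<2n$. Since $\log r\le m$, we have $r\log r\le2mt\le2n$. The second term of the bound is therefore also $O(n\log^{1-\delta}r)$.
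\end{IEEEproof}

The condition $mt\le n$ says that the designed dimension $n-mt$ is nonnegative. It covers the range $t=\Theta(n/\log n)$ of the McEliece cryptosystem. Irreducible polynomials are squarefree, so the corollary gives an asymptotic answer to the question on irreducible Goppa codes in \cite{THPC}. Table~\ref{tab} compares the bounds.

The encoder of Section~\ref{sec:dec} need not produce binary check symbols from a binary message. We make no claim about encoding Goppa codes.

\begin{table}[h]
\caption{Field operations over $GF(2^m)$, with $\delta=1/16000$. The codes have $n>2^{m-1}$.}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Task & Bound from \cite{LCH,THPC} & This paper\\
\hline
LCH-FFT on any affine subspace & $O(N\log N)$ & $O(N\log^{1-\delta}N)$\\
\hline
GRS or alternant decoding & $O(n\log r+r\log^2r)$ & $O(n\log^{1-\delta}r+r\log^{2-\delta}r)$\\
\hline
GRS decoding at constant rate & $O(n\log^2n)$ & $O(n\log^{2-\delta}n)$\\
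\hline
Separable binary Goppa decoding, $mt\le n$ & $O(n\log n)$ & $O(n\log^{1-\delta}n)$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

The $\log N$ dependent stages of the LCH-FFT can be replaced by $O((\log\log N)^2)$ Kronecker layers and linear additional work. This brings the transform below $N\log N$ field operations. It also lowers both terms of the decoding bound \eqref{eq:old} for dense supports in characteristic two. By Theorem~\ref{thm:reduction}, any better bound for $Z^{\otimes j}$ passes to the transform, and hence to the decoder, with a loss of only $O((\log\log N)^2)$.

We have not optimized $\delta$. It remains open whether the key equation can be solved at the cost of a bounded number of transforms. It is also open whether comparable bounds hold for supports that are not dense in any affine subspace.

\end{document}
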